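# Optimal error exponents of distributed recursive estimation under heavy-tail communication noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A connected network of agents estimates a parameter $\boldsymbol\theta\in\mathbb R^M$ from linear observations with Gaussian noise. Each agent broadcasts its running estimate, which its neighbors receive through additive noise. This noise has a known, positive and mildly regular density with finite Fisher information $J$. It need not be symmetric or have any moments. We ask how fast error probabilities can decay when the update rules are arbitrary and may depend on the network model.

First, suppose that each agent may report a private read-out in addition to what it broadcasts. We find the optimal large deviations rate function of consistent estimators exactly, on every connected graph. It is a Kullback–Leibler energy on the graph. For small errors in a scalar parameter, it is given by an effective resistance.

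Second, suppose that the broadcast estimates themselves must be accurate. For a scalar parameter on a graph of bounded degree, the best worst-agent effective variance, in the sense of Bahadur, is then governed by $\max_i\min_r\{r/J+1/F_i(r)\}$. Here $F_i(r)$ is the sensing information within $r$ hops of agent $i$. This law holds up to constants under a doubling condition, and up to a logarithm in general. For vector parameters it holds up to a further conditioning factor.

Distributed estimation; consensus+innovations; heavy-tail noise; large deviations; Bahadur efficiency; fundamental limits.

## 1 Introduction

We consider networks in which agents keep measuring an unknown parameter and cooperate by exchanging their current estimates over noisy links. Jakovetic, Vukovic, Bajovic, Sahu and Kar [13] showed that a nonlinearity in the consensus step makes consensus+innovations estimation consistent and asymptotically normal, even when the link noise has infinite variance. Their covariance formula shows a tradeoff between sensing quality, link noise and topology for one family of recursions. It does not say which part of the tradeoff is forced on every method. Nor does asymptotic normality control the rare large errors that impulsive noise causes.

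In this paper, we address both questions by optimizing error exponents over all causal update rules in the communication model of [13]. We take the observation noise to be Gaussian. The link noise has a known positive density with finite Fisher information $J$, subject to the regularity in Assumption 3. There are two main results.

Theorem 1 concerns estimators whose broadcast estimates and reported read-outs are both consistent. It identifies the best possible rate function for the read-out errors $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)$ as
$$\mathcal I(\mathbf u)=\frac12\sum_i(\mathbf h_i^\top\mathbf u_i)^2+\sum_i\sum_{j\in\Omega_i}D(\mathbf u_i-\mathbf u_j).$$
Here $\mathbf h_i$ is the observation vector of agent $i$, $\Omega_i$ is its neighborhood, and $D(\mathbf a)$ is the divergence of the link noise shifted by $\mathbf a$ from the unshifted noise. No such estimator does better on any open set. A single estimator attains the bound for all agents and all error sizes at once.

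Theorem 2 concerns the accuracy of the broadcast estimates themselves, which is what [13] measures. An agent can then signal only by deviating from the truth. We show that this gives information a finite speed on the logarithmic time scale, and we construct a nonlinear relaying scheme that works at that speed. For scalar parameters and bounded degrees, the two bounds match up to constants under a doubling condition, and up to a logarithm otherwise.

As an illustration, take identical scalar sensors on a large torus of dimension $q$, and let $\nu$ be the ratio of link information to sensor information. The best broadcast estimates are worth $\Theta(\nu^{q/(q+1)})$ sensors. With Gaussian links, linear consensus+innovations with the gain sequences of [13, 15] is worth $O(\nu^{1/2})$ sensors, and $O(\nu^{1/4})$ on a ring.

We next place these results in the literature. Linear consensus+innovations estimation with imperfect links is analyzed in [15]. Reference [14] obtains centralized accuracy with noiseless gossip and notes the loss that its estimators suffer when links are noisy. Following [13], reference [22] treats correlated heavy-tail sensing and link noises and proves a mean square rate, and [3] studies how the asymptotic variance depends on the degree. Large deviations of prescribed linear recursions are studied in [4, 2] without additive link noise, and in [12] for detection over Gaussian links. All of these works analyze given algorithms. We know of no earlier determination of optimal exponents over all update rules in this model.

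Limits for arbitrary algorithms are known in other models. Reference [17] allows coded messages under a power constraint, with noiseless sensing. References [11, 6] bound the speed of learning a finite-valued state from exactly observed actions. Effective resistances describe least squares estimation from relative measurements [5, 21], where every node has its own unknown. Here there is only one unknown, and the resistance arises from the requirement of consistency.

Our proofs use several known ideas. The converse of Theorem 1 combines Bahadur's change of measure [1] with the splicing of executions used in distributed computing [9]. Its direct part uses a goodness-of-fit test in the spirit of [10], flags as in [7], and rare high-power transmissions as in [16]. The speed limit in Theorem 2 is an analogue of information velocity in coded relay chains [20, 18], and our relay code is of hybrid digital–analog type [19].

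**Paper organization.** Section 2 gives the model. Section 3 states and proves the two theorems. Section 4 works out examples, and Section 5 concludes. Two auxiliary lemmas are proved in the Supplementary material.

**Notation.** Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\otimes$ for the Kronecker product, $\succeq$ for the semidefinite order, and $\lambda_{\min}$ for the smallest eigenvalue. The vector $\mathbf 1$ has unit entries, and $\mathbf e_1$ is the first coordinate vector. We put $x_+=\max\{x,0\}$ and $1/0=\infty$. The letter $C$ denotes absolute constants.

## 2 Model and estimators

Subsection 2.1 describes the observations and the links. Subsection 2.2 defines the estimators, the assumptions and the performance measures.

### 2.1 Problem model

The agents $1,\dots,N$, with $N\ge2$, are the vertices of a graph $G$ with Laplacian $\mathbf L$ and hop distance $\operatorname{dist}$. Agent $i$ has neighborhood $\Omega_i$ and degree $d_i$. The largest degree is $\Delta$. At time $t=1,2,\dots$, agent $i$ observes
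$$z_i^t=\mathbf h_i^\top\boldsymbol\theta+n_i^t. \tag{1}$$
It broadcasts its *state* $\mathbf x_i^t\in\mathbb R^M$ and receives
$$\mathbf y_{ij}^t=\mathbf x_j^t+\boldsymbol\xi_{ij}^t,\qquad j\in\Omega_i. \tag{2}$$
Let $\mathbf H$ be the block diagonal $N\times MN$ matrix with blocks $\mathbf h_i^\top$.

### 2.2 Estimators and technical assumptions

An *estimator* specifies, for every $i$ and $t$, the state $\mathbf x_i^t$ and a *read-out* $\widehat{\mathbf x}_i^t\in\mathbb R^M$, which is not transmitted. Both are Borel functions of the inputs $z_i^s,\mathbf y_{ij}^s$ with $s<t$ and of a common random seed independent of the noises. These functions may depend on $G$, $\mathbf H$ and the noise laws, but not on $\boldsymbol\theta$. An averaged iterate is a familiar example of a read-out.

We write $\mathbb P_{\boldsymbol\theta}$ for the law of a run. The estimator is *consistent* if, for every $\boldsymbol\theta$, all states and read-outs converge to $\boldsymbol\theta$ almost surely (a.s.). The estimator of [13] has $\widehat{\mathbf x}_i^t=\mathbf x_i^t$ and
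$$\mathbf x_i^{t+1}=\mathbf x_i^t-\frac bt\sum_{j\in\Omega_i}\Psi(\mathbf x_i^t-\mathbf y_{ij}^t)+\frac at\,\mathbf h_i(z_i^t-\mathbf h_i^\top\mathbf x_i^t), \tag{3}$$
where $a,b>0$ and $\Psi$ is odd, nondecreasing and applied entrywise.

**Assumption 1.** ***Network model:*** *$G$ is undirected, simple, static and connected.*

**Assumption 2.** ***Observation model:*** *The $n_i^t$ are independent standard normal variables. Each $\mathbf h_i$ is nonzero, and $\sum_i\mathbf h_i\mathbf h_i^\top$ is invertible.*

Other observation variances can be absorbed into the $\mathbf h_i$.

**Assumption 3.** ***Communication noise:***

1. *The entries of all the $\boldsymbol\xi_{ij}^t$ are independent with density $f$, and are independent of the observation noise.*
2. *The density $f$ is positive and absolutely continuous, and $J=\int (f')^2/f<\infty$.*
3. *Let $\Lambda(a,w)=\log\big(f(w)/f(w+a)\big)$. Then $\int\Lambda(a,w)^2f(w)\,dw$ is bounded on bounded sets of $a$, and*
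$$D(a):=\int\Lambda(a,w)f(w)\,dw=\tfrac12Ja^2+o(a^2)\quad\text{as }a\to0. \tag{4}$$

The function $D$ is the Kullback–Leibler divergence of $f(\cdot-a)$ from $f$. It is continuous, by uniform integrability. For a vector, $D$ denotes the sum over its entries. Also $\sup f\le\int|f'|\le\sqrt J$, so the distribution function $\Phi$ of $f$ is Lipschitz.

Gaussian densities satisfy parts 2 and 3. So does every density with Lipschitz logarithm, by dominated convergence in $D(a)=\int(e^{-\Lambda}-1+\Lambda)f$. This includes the Cauchy, Student and Laplace densities, and the density used in [13],
$$f(w)=\frac{\beta-1}{2(1+|w|)^\beta},\qquad\beta>1. \tag{5}$$

Following Bahadur [1], define the *error exponent* and the *effective variance* of agent $i$'s state by
$$\mathcal E_i(\boldsymbol\theta,\varepsilon)=\liminf_{t\to\infty}-\frac1t\log\mathbb P_{\boldsymbol\theta}(\|\mathbf x_i^t-\boldsymbol\theta\|>\varepsilon),\qquad v_i(\boldsymbol\theta)=\limsup_{\varepsilon\downarrow0}\frac{\varepsilon^2}{2\mathcal E_i(\boldsymbol\theta,\varepsilon)}. \tag{6}$$
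The corresponding quantities for the read-out are $\widehat{\mathcal E}_i$ and $\widehat v_i$. An estimate with law $\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma/t)$ has effective variance $\|\boldsymbol\Sigma\|$.

## 3 Main results

Subsection 3.1 finds the optimal rate function of the read-outs. Subsection 3.2 bounds the optimal effective variance of the states.

### 3.1 The optimal rate function

Stack the read-outs into $\widehat{\mathbf x}^t\in\mathbb R^{MN}$, and let
$$\mathcal I(\mathbf u)=\frac12\sum_{i}(\mathbf h_i^\top\mathbf u_i)^2+\sum_{i}\sum_{j\in\Omega_i}D(\mathbf u_i-\mathbf u_j). \tag{7}$$

**Theorem 1** (Optimal rate function). *Let Assumptions 1–3 hold.*

*(a) For every consistent estimator, every $\boldsymbol\theta$ and every open $\mathcal O\subset\mathbb R^{MN}$,*
$$\liminf_{t\to\infty}\frac1t\log\mathbb P_{\boldsymbol\theta}(\widehat{\mathbf x}^t-\mathbf 1\otimes\boldsymbol\theta\in\mathcal O)\ge-\inf_{\mathcal O}\mathcal I.$$

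*(b) There is a consistent estimator such that, for every $\boldsymbol\theta$ and every closed $\mathcal C\subset\mathbb R^{MN}$,*
$$\limsup_{t\to\infty}\frac1t\log\mathbb P_{\boldsymbol\theta}(\widehat{\mathbf x}^t-\mathbf 1\otimes\boldsymbol\theta\in\mathcal C)\le-\inf_{\mathcal C}\mathcal I.$$

For small errors, the theorem gives an attainable bound of Cramér–Rao type. The link noise enters it only through $J$.

**Corollary 1.** *Under Assumptions 1–3, let*
$$\boldsymbol\Sigma^\star=\big(\mathbf H^\top\mathbf H+2J\,\mathbf L\otimes\mathbf I_M\big)^{-1},$$
*and let $\boldsymbol\Sigma^\star_{ii}$ be its $i$-th diagonal block. Every consistent estimator has $\widehat v_i(\boldsymbol\theta)\ge\|\boldsymbol\Sigma^\star_{ii}\|$. The estimator of Theorem 1(b) has equality for all $i$ and $\boldsymbol\theta$.*

*Proof.* By (4), $\mathcal I(\mathbf u)=\frac12\mathbf u^\top(\boldsymbol\Sigma^\star)^{-1}\mathbf u+o(\|\mathbf u\|^2)$. By Pinsker's inequality, $D(a)\to0$ forces $a\to0$. Connectivity and Assumption 2 then show that $\mathcal I(\mathbf u)\to0$ forces $\mathbf u\to\mathbf 0$. Hence the infima of $\mathcal I$ over $\{\|\mathbf u_i\|>\varepsilon\}$ and $\{\|\mathbf u_i\|\ge\varepsilon\}$ both equal $(1+o(1))\varepsilon^2/(2\|\boldsymbol\Sigma_{ii}^\star\|)$. □

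**Setting up the proof.** The quantity $\mathcal I(\mathbf u)$ is the cost of the event that everything agent $i$ sees is typical of the parameter $\boldsymbol\theta+\mathbf u_i$, for every $i$ at once. No agent can detect this event, which gives part (a). Every other substantial departure from typical behavior can be detected and repaired, which gives part (b).

For part (a) we compare laws of systems made of finitely many runs that share the seed. Given the past, the scalar inputs at each time are independent. Each equals a *center*, determined by the past, plus a noise that is standard normal or has density $f$.

Suppose two laws $\mathbb P$ and $\mathbb Q$ differ only in their centers. The *shift* $a$ of an input is its $\mathbb Q$-center minus its $\mathbb P$-center. Its *cost* is $a^2/2$ for an observation and $D(a)$ for a link. Let $\mathcal K_t$ be the total cost of the inputs before time $t$. Let $\mathcal L_t$ be $\log(d\mathbb Q/d\mathbb P)$ restricted to those inputs and the seed.

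**Lemma 1.** *Let $(\mathbb P_T,\mathbb Q_T)$ be such pairs. Suppose the largest absolute shift before time $T$ is bounded in $\mathbb Q_T$-probability as $T\to\infty$. Then $T^{-1}\max_{t\le T}|\mathcal L_t-\mathcal K_t|\to0$ in $\mathbb Q_T$-probability.*

*Proof.* Under $\mathbb Q_T$, an input with shift $a$ and noise $w$ contributes $\Lambda(a,w)$ or $aw+a^2/2$ to $\mathcal L_t$. The conditional mean of this contribution is the cost. For fixed $r$, the centered contributions with $|a|\le r$ form a martingale with variance $O(T)$, by Assumption 3. Apply Doob's inequality, and then let $r\to\infty$. □

*Proof.* (Proof of Theorem 1)

**Step 1: The lower bound.** Fix $\mathbf u\in\mathcal O$. Under $\mathbb Q$, take $N$ runs of the whole network, independent given the seed, where run $k$ has parameter $\boldsymbol\theta+\mathbf u_k$. Write $\mathbf x_j^{(k),t}$ for the states of run $k$.

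Define $\mathbb P$ by changing, for each $k$, only the inputs of agent $k$ in run $k$. Its observation is centered at $\mathbf h_k^\top\boldsymbol\theta$, and its message from $j$ is centered at $\mathbf x_j^{(j),t}$. Under $\mathbb P$, these $N$ selected agents obey (1) and (2) among themselves. Their joint law is therefore $\mathbb P_{\boldsymbol\theta}$.

The observation shifts are $\mathbf h_k^\top\mathbf u_k$. The link shifts are $\mathbf x_j^{(k),t}-\mathbf x_j^{(j),t}$, and by consistency they converge $\mathbb Q$-a.s. to $\mathbf u_k-\mathbf u_j$. So the shifts are a.s. bounded and $\mathcal K_T/T\to\mathcal I(\mathbf u)$. By Lemma 1, $\mathcal L_T/T\to\mathcal I(\mathbf u)$ in $\mathbb Q$-probability.

Let $B_T$ be the event that the selected read-outs at time $T$ lie in $\mathbf 1\otimes\boldsymbol\theta+\mathcal O$. Consistency gives $\mathbb Q(B_T)\to1$. Hence, for every $\eta>0$,
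$$\mathbb P(B_T)=\mathbb E_{\mathbb Q}[e^{-\mathcal L_T};B_T]\ge(1-o(1))\,e^{-T(\mathcal I(\mathbf u)+\eta)}.$$
This proves (a).

**Step 2: A base recursion.** Let $p(t)=\int_{|w|>\sqrt t}f(w)\,dw$. Divide time into frames that start at $t_1<t_2<\cdots$, with $t_1>16$. All states and read-outs are zero until otherwise specified. Put
$$\zeta_n=\max\big\{(\log(1/p(t_n)))^{-1/4},\ 1/\log t_n\big\}.$$
Frame $n$ consists of $\lceil\zeta_nt_n\rceil$ *regular* instants, followed by $N+N^2$ *slots* of $\lceil\zeta_n^2t_n\rceil$ instants each. Since $\zeta_n\to0$, we have $t_{n+1}/t_n\to1$, and the slots have density zero.

At the regular instants of frame $n$, agent $i$ broadcasts a fixed vector $\mathbf b_i^n$, with $\mathbf b_i^1=\mathbf 0$. Let $\boldsymbol\mu_{ij}^n$ be the entrywise median of $\mathbf y_{ij}^t$ over these instants, minus the median of $f$. Let $\bar z_i^n$ be the mean of all of agent $i$'s observations up to the last of these instants. Set
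$$\mathbf b_i^{n+1}=\Pi_{n+1}\Big[\mathbf b_i^n-\alpha\sum_{j\in\Omega_i}(\mathbf b_i^n-\boldsymbol\mu_{ij}^n)+\alpha\mathbf h_i(\bar z_i^n-\mathbf h_i^\top\mathbf b_i^n)\Big].$$
Here $\Pi_n$ projects onto the ball of radius $\sqrt{t_n}$ about the origin, and $\alpha=1/\|\mathbf L\otimes\mathbf I_M+\mathbf H^\top\mathbf H\|$.

Hoeffding's inequality, the Gaussian tail bound and the Borel–Cantelli lemma show that $\boldsymbol\mu_{ij}^n-\mathbf b_j^n$ and $\bar z_i^n-\mathbf h_i^\top\boldsymbol\theta$ are $O(t_n^{-1/4})$ a.s. The matrix $\mathbf L\otimes\mathbf I_M+\mathbf H^\top\mathbf H$ is positive definite. So, once $\boldsymbol\theta$ lies in the ball, the stacked error undergoes a strict contraction plus a perturbation of that size. As $t_{n+1}/t_n\to1$,
$$\mathbf b_i^n-\boldsymbol\theta=O(t_n^{-1/4})\quad\text{a.s.} \tag{8}$$

**Step 3: Testing and repair.** Let $\mathcal T_n$ be the set of regular instants of the frames $m\le n$ with $t_m\ge\sqrt{t_n}$. Then $|\mathcal T_n|/t_n\to1$. Put $\tau_n=1/\log t_n$. Agent $i$ *passes* in frame $n$ if all of the following hold:

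- **(T1)** $|\bar z_i^n-\mathbf h_i^\top\mathbf b_i^n|\le\tau_n$.
- **(T2)** $\|\mathbf x_i^t-\mathbf b_i^n\|\le\tau_n$ for all $t\in\mathcal T_n$.
- **(T3)** For each $j\in\Omega_i$ and each entry, the empirical distribution function of $\mathbf y_{ij}^t-\mathbf b_i^n$, $t\in\mathcal T_n$, is uniformly within $\tau_n$ of $\Phi$.

To send a number $c$ in a slot, agent $i$ broadcasts $\mathbf b_i^n+t_nc\,\mathbf e_1$. An agent with nothing to send uses $c=0$. Each neighbor divides the median of the received first entries by $t_n$.

The resulting error is at most $2/\sqrt{t_n}$, unless at least half of the noise values exceed $\sqrt{t_n}$ in magnitude. Let $A_n$ be the event that this happens on some arc in some slot of frame $n$. For large $n$, each arc and slot contributes probability at most $(4p(t_n))^{\zeta_n^2t_n/2}$. Since $\zeta_n^2\log(1/p(t_n))\to\infty$,
$$t_n^{-1}\log\mathbb P_{\boldsymbol\theta}(A_n)\to-\infty. \tag{9}$$

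An agent becomes *alerted* for frame $n$ if it fails its test, or if it decodes a number above $1/2$ in one of the first $N$ slots. In these slots, alerted agents send $1$. In the remaining slots, alerted agents relay $\bar z_1^n,\dots,\bar z_N^n$ along fixed spanning trees, using $N$ slots for each value.

Throughout frame $n+1$, an agent that was alerted in frame $n$ reads out the least squares estimate computed from the relayed values. Any other agent reads out $\mathbf b_i^n$.

By (8), all states at instants in $\mathcal T_n$ are a.s. within $O(t_n^{-1/8})$ of $\boldsymbol\theta$. The Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz property of $\Phi$ then show that a.s. all agents pass in all late frames. By (9), $A_n$ occurs finitely often. So there are finitely many alerts, and the estimator is consistent.

**Step 4: The upper bound.** Let $t$ lie in frame $n+1$. By (9) we may disregard $A_n$. We use the following fact twice: the infimum of a good rate function over shrinking neighborhoods of a closed set tends to its infimum over that set [8, Lemma 4.1.6].

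Suppose some agent fails. Then all agents are alerted, and every read-out is within $O(t_n^{-1/2})$ of the centralized least squares estimate $\widehat{\boldsymbol\theta}^n$. The Gaussian vector $\mathbf 1\otimes(\widehat{\boldsymbol\theta}^n-\boldsymbol\theta)$ satisfies the large deviations principle with speed $t_n$. Its good rate function equals $\mathcal I$ on vectors with identical blocks and is infinite elsewhere. This gives the required bound in this case.

Suppose all agents pass. The read-out error is then $\mathbf u=\mathbf b^n-\mathbf 1\otimes\boldsymbol\theta$. For $s\in\mathcal T_n$,
$$\boldsymbol\xi_{ij}^s=(\mathbf y_{ij}^s-\mathbf b_i^n)+(\mathbf u_i-\mathbf u_j)+(\mathbf b_j^n-\mathbf x_j^s).$$
Let $\Xi_n$ list the means $\bar z_i^n-\mathbf h_i^\top\boldsymbol\theta$ and the empirical laws of the entries $[\boldsymbol\xi_{ij}^s]_\ell$ over $\mathcal T_n$. Use the Lévy metric for laws. By (T1)–(T3), each component of $\Xi_n$ is within $2\tau_n$ of the corresponding component of
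$$\Gamma(\mathbf u)=\Big((\mathbf h_i^\top\mathbf u_i)_i,\ \big(f(\cdot-[\mathbf u_i-\mathbf u_j]_\ell)\big)_{i,\,j\in\Omega_i,\,\ell}\Big).$$

The components of $\Xi_n$ are independent. By the theorems of Cramér and Sanov [8], $\Xi_n$ satisfies the large deviations principle with speed $t_n$. Its good rate function is half the sum of the squared means plus the sum of the divergences from $f$. At $\Gamma(\mathbf u)$ this equals $\mathcal I(\mathbf u)$.

Finally, $\Gamma(\mathcal C)$ is closed. Indeed, $\Gamma$ is continuous, and if $\Gamma(\mathbf u^m)$ converges, then tightness bounds the differences of $\mathbf u^m$ along edges. Connectivity and Assumption 2 then bound $\mathbf u^m$ itself. The large deviations upper bound for shrinking neighborhoods of $\Gamma(\mathcal C)$ completes the proof. □

### 3.2 Optimal accuracy of the broadcast estimates

The estimator of Theorem 1(b) protects its read-outs by occasionally broadcasting very inaccurate states. We now require the states themselves to be accurate, and study
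$$V^\star=\inf_{\text{estimators}}\ \sup_{\boldsymbol\theta}\ \max_i\ v_i(\boldsymbol\theta).$$
Define
$$\mathbf F_i(r)=\sum_{k:\operatorname{dist}(i,k)\le r}\mathbf h_k\mathbf h_k^\top,\qquad V_0=\max_i\min_{r=0,1,\dots}\Big\{\frac rJ+\frac1{\lambda_{\min}(\mathbf F_i(r))}\Big\}. \tag{10}$$
Put $R=\lfloor JV_0\rfloor$. Every minimizing radius is at most $R$, so $\mathbf F_i(R)\succeq\mathbf I/V_0$. Let
$$S=\Big\|\sum_k\mathbf h_k\mathbf h_k^\top\Big\|,\qquad\kappa=\max_i\sum_{k:\operatorname{dist}(i,k)\le R}\|\mathbf F_i(R)^{-1}\mathbf h_k\mathbf h_k^\top\|\ \ge1.$$
We have $\kappa=1$ for a scalar parameter, and $\kappa=M$ if each agent observes one coordinate. In general, the Cauchy–Schwarz inequality bounds $\kappa$ by $M$ times the square root of the largest condition number of the matrices $\mathbf F_i(R)$.

**Theorem 2** (Volume growth law). *Let Assumptions 1–3 hold.*

*(a) We have*
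$$V^\star\ge\frac{V_0}{C\Delta\log(2+SV_0)}.$$

*(b) Suppose that $\mathbf F_i(2r)\preceq K\,\mathbf F_i(r)$ for all $i$ and all integers $r\ge r_0$, where $r_0$ is a positive integer. Then $V^\star\ge V_0/(C_Kr_0\Delta)$, where $C_K$ depends only on $K$.*

*(c) There are an estimator and constants $K_0,\varepsilon_0>0$, depending on $G$, $\mathbf H$ and $f$, such that*
$$\mathbb P_{\boldsymbol\theta}(\|\mathbf x_i^t-\boldsymbol\theta\|>\varepsilon)\le K_0\exp\Big(-\frac{t\varepsilon^2}{C\kappa^3V_0}\Big)$$
*for all $\boldsymbol\theta$, $i$, $t$ and $0<\varepsilon\le\varepsilon_0$. In particular, $V^\star\le C\kappa^3V_0$.*

The second term in (10) is the variance of a fusion center for the ball of radius $r$. The first term is the price of bringing that information over $r$ hops before it becomes outdated. For identical scalar sensors, $SV_0\le N$, so the logarithm in (a) is at most $\log(2+N)$.

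**Setting up the proof of (a) and (b).** An agent cannot move far from a parameter value until it has strong evidence against that value. Its neighbors gain such evidence from it only at a rate proportional to the square of its displacement. The next lemma expresses the first fact, and the proposition after it combines the two.

Fix an estimator and a number $V>\sup_{\boldsymbol\theta}\max_iv_i(\boldsymbol\theta)$. Its states converge to the true parameter a.s., by the Borel–Cantelli lemma. For $\varepsilon_1>0$, consider
$$\Theta=\{\boldsymbol\theta:\ \mathcal E_k(\boldsymbol\theta,\varepsilon)\ge\varepsilon^2/(2V)\text{ for all }k\text{ and }0<\varepsilon\le\varepsilon_1\}.$$
This set is Borel, because by monotonicity it suffices to check rational $\varepsilon$. It increases to $\mathbb R^M$ as $\varepsilon_1\downarrow0$. Fix $\varepsilon_1$ so that $\Theta$ has positive Lebesgue measure. By Steinhaus's theorem, $\Theta-\Theta$ contains a ball about the origin.

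**Lemma 2.** *In the setting of Lemma 1, let $\mathbf x^t$ be determined by the seed and the inputs before time $t$. Suppose that, for fixed $k$ and $\boldsymbol\vartheta\in\Theta$, its $\mathbb P_T$-law is the $\mathbb P_{\boldsymbol\vartheta}$-law of $\mathbf x_k^t$ for all $t\le T$. Then, for every $\eta>0$, with $\mathbb Q_T$-probability tending to one,*
$$t\min\{\|\mathbf x^t-\boldsymbol\vartheta\|,\varepsilon_1\}^2\le2V\mathcal K_t+\eta T\qquad\text{for all }t\le T.$$

*Proof.* Let $X_t$ be the left side divided by $2V$. Split $[0,\varepsilon_1]$ into $m$ equal intervals. The definition of $\Theta$ gives
$$\limsup_{t\to\infty} t^{-1}\log\mathbb E_{\mathbb P_t}e^{X_t}\le\varepsilon_1^2/(mV).$$
As $m$ is arbitrary, $\max_{t\le T}\mathbb E_{\mathbb P_T}e^{X_t}=e^{o(T)}$. Also $\mathbb E_{\mathbb Q_T}e^{X_t-\mathcal L_t}=\mathbb E_{\mathbb P_T}e^{X_t}$. For every $\eta'>0$, Markov's inequality and a union bound give
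$$\mathbb Q_T(X_t>\mathcal L_t+\eta'T\text{ for some }t\le T)\le Te^{o(T)-\eta'T}\to0.$$
Lemma 1 finishes the proof. □

**Proposition 1** (Finite speed). *With $V$ as above, let $\chi=4\Delta JV$. For every $i$,*
$$\sum_k\exp\Big(-\frac{(\operatorname{dist}(i,k)-3)_+}{\chi}\Big)\mathbf h_k\mathbf h_k^\top\succeq\frac1{4V}\mathbf I. \tag{11}$$

*Proof.* Denote the weights in (11) by $\rho_k$, and let $\rho=\min_k\rho_k$. Suppose that some unit vector $\mathbf g$ satisfies
$$\sum_k\rho_k(\mathbf h_k^\top\mathbf g)^2<1/(4V). \tag{12}$$
Choose $\varepsilon>0$ small enough that:

- $2\varepsilon/\sqrt\rho<\varepsilon_1$;
- $D(a)\le1.05\,Ja^2/2$ for $|a|\le2\varepsilon/\sqrt\rho$;
- there are $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$ with $\boldsymbol\theta'-\boldsymbol\theta=\varepsilon\mathbf g$.

Under $\mathbb Q_T$, take two runs that are independent given the seed. In the *main run*, agent $k$'s observations have parameter $\boldsymbol\theta'$ at times $t<\rho_kT$ and parameter $\boldsymbol\theta$ afterwards. The *auxiliary run* has parameter $\boldsymbol\theta'$ throughout. Write their states as $\boldsymbol\theta'+\mathbf u_k^t$ and $\boldsymbol\theta'+\widetilde{\mathbf u}_k^t$, respectively. Inequalities (13) and (14) below hold with $\mathbb Q_T$-probability tending to one.

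**Step 1: Comparison with $\boldsymbol\theta$.** Let $\mathbb P_T$ give all observations of the main run the parameter $\boldsymbol\theta$. Then $2V\mathcal K_T\le V\varepsilon^2T\sum_k\rho_k(\mathbf h_k^\top\mathbf g)^2$. By (12) and Lemma 2, the main run satisfies
$$t\min\{\|\mathbf x_k^t-\boldsymbol\theta\|,\varepsilon_1\}^2\le\varepsilon^2T/4$$
for all $k$ and $t\le T$. For $t\ge\rho T$, the choice of $\varepsilon$ makes the truncation inactive. The triangle inequality gives
$$\|\mathbf u_i^T\|\ge\varepsilon/2,\qquad t\|\mathbf u_k^t\|^2\le\tfrac94\varepsilon^2T\quad\text{for all }k\text{ and }\rho T\le t\le T. \tag{13}$$

**Step 2: Comparison with $\boldsymbol\theta'$, one agent at a time.** Fix $k$. Define a different $\mathbb P_T$ by three changes to $\mathbb Q_T$:

- Agent $k$ of the main run observes the parameter $\boldsymbol\theta'$ throughout.
- Its incoming messages are centered at its neighbors' auxiliary states.
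- In the auxiliary run, the messages from $k$ are centered at $k$'s main state.

Under $\mathbb P_T$, agent $k$ of the main run and the other agents of the auxiliary run together have law $\mathbb P_{\boldsymbol\theta'}$. For each $j\in\Omega_k$, the two link shifts at time $s$ are $\mathbf u_j^s-\widetilde{\mathbf u}_j^s$ and $\widetilde{\mathbf u}_k^s-\mathbf u_k^s$. The observation shift is zero before time $\rho_kT$ and constant afterwards.

Before time $\rho T$, both runs under $\mathbb Q_T$ are distributed as runs with parameter $\boldsymbol\theta'$, whose errors tend to zero a.s. So the shifts in this period are bounded in probability, and their total cost is $o(T)$ in probability. From time $\rho T$ on, the auxiliary errors tend to zero uniformly in probability, and (13) bounds the main errors by $1.5\,\varepsilon/\sqrt\rho$.

Lemma 2 therefore applies, with the truncation again inactive. For every $\eta>0$ and all $\rho T\le t\le\rho_kT$, it gives
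$$t\|\mathbf u_k^t\|^2\le1.05\,JV\sum_{\rho T\le s<t}\ \sum_{j\in\Omega_k}\big(\|\mathbf u_j^s\|^2+\|\mathbf u_k^s\|^2\big)+\eta T. \tag{14}$$
The law $\mathbb Q_T$ does not depend on $k$, so (14) holds for all $k$ at once.

**Step 3: A barrier.** Take $\eta=\varepsilon^2\rho^\chi/250$ and put
$$B_k(t)=\tfrac15\varepsilon^2T\,e^{\operatorname{dist}(i,k)}(t/T)^\chi.$$
We show by induction on $t\in[\rho T,T]$ that $t\|\mathbf u_k^t\|^2\le B_k(t)$ for all $k$.

If $t>\rho_kT$, then $B_k(t)\ge e^3\varepsilon^2T/5$, and (13) suffices. Otherwise use (14). For $j\in\Omega_k$ we have $B_j\le eB_k$, and $\sum_{s<t}B_k(s)/s\le B_k(t)/\chi$. Hence
$$t\|\mathbf u_k^t\|^2\le\frac{1.05(e+1)}4B_k(t)+\eta T\le0.98B_k(t)+\eta T\le B_k(t).$$
At $k=i$ and $t=T$ we obtain $\|\mathbf u_i^T\|^2\le\varepsilon^2/5$. This contradicts (13). □

*Proof.* (Proof of Theorem 2(a) and (b))

Suppose first that $\chi\le1$. Apply Theorem 1(a) with read-outs equal to states, at vectors $\mathbf u$ supported on agent $i$. By (4), every unit vector $\mathbf g$ satisfies
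$$1/V\le(\mathbf h_i^\top\mathbf g)^2+2d_iJ\le(\mathbf h_i^\top\mathbf g)^2+1/(2V).$$
Taking $r=0$ in (10) gives $V_0\le2V$.

Now let $\chi>1$. By (11), $8VS\ge2$. Put $r=\lceil3+\chi\log(8VS)\rceil$. The agents beyond distance $r$ contribute at most $\mathbf I/(8V)$ to (11), so $\mathbf F_i(r)\succeq\mathbf I/(8V)$. Therefore
$$V_0\le r/J+8V\le C\Delta V\log(2+SV).$$
If $V\le V_0$, replace $V$ by $V_0$ inside the logarithm. If $V>V_0$, the claimed lower bound on $V$ is immediate. Taking the infimum over estimators and $V$ proves (a).

For (b), with $\chi>1$, put $r=\max\{r_0,\lceil\chi\rceil\}\le2r_0\chi$. Agents at distance in $(2^mr,2^{m+1}r]$ have weight at most $e^{3-2^m}$. The left side of (11) is thus at most
$$\Big(1+\sum_{m\ge0}K^{m+1}e^{3-2^m}\Big)\mathbf F_i(r).$$
Inserting this $r$ in (10) gives $V_0\le C_Kr_0\Delta V$. □

**Setting up the proof of (c).** Each agent will compute a least squares estimate over its ball of radius $R$, renewed whenever time doubles. Each hop can then last only a fraction of order $1/R$ of the elapsed time. Plain forwarding would add up the errors of $R$ such short transmissions in the relays' own states.

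We use two lemmas, proved in the Supplementary material. The first handles the heavy tails. The second gives a relay code that either makes a very small error or outputs a message no larger than a constant times the noise. In both cases errors do not build up along a path.

**Lemma 3.** *Under Assumption 3, there are $c_0>0$ and Borel maps $\mathsf m_\ell:\mathbb R^\ell\to\mathbb R$ with $\mathsf m_\ell(\mathbf y+a\mathbf 1)=\mathsf m_\ell(\mathbf y)+a$ such that, for independent $\xi_1,\dots,\xi_\ell$ with density $f$,*
$$\mathbb P(|\mathsf m_\ell(\xi_1,\dots,\xi_\ell)|>\varepsilon)\le6e^{-\ell J\varepsilon^2/32},\qquad \ell\ge1,\quad 0<\varepsilon\le c_0.$$

**Lemma 4.** *Equip $(\mathbb R^M)^N$ with the norm $|\mathbf c|=\max_i\|\mathbf c_i\|$. For every $\eta\in(0,1]$ there are an integer $m$ and Borel maps $\mathrm{Enc}:(\mathbb R^M)^N\to\mathbb R^m$ and $\mathrm{Dec}:\mathbb R^m\to(\mathbb R^M)^N$ with the following properties. For any $\mathbf c$ and any $\mathbf w\in\mathbb R^m$, put $\widehat{\mathbf c}=\mathrm{Dec}(\mathrm{Enc}(\mathbf c)+\mathbf w)$ and $\omega=\|\mathbf w\|/\sqrt m$. Then:*

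1. *Every entry of $\mathrm{Enc}(\mathbf c)$ has magnitude at most $2|\mathbf c|$.*
2. *$|\widehat{\mathbf c}-\mathbf c|\le13\omega$.*
3. *Either $|\widehat{\mathbf c}-\mathbf c|\le\eta\omega$ or $|\widehat{\mathbf c}|\le13\omega$.*

*Proof.* (Proof of Theorem 2(c))

If $R=0$, each agent's own least squares estimate is Gaussian with variance at most $V_0/(t-1)$, which suffices. Let $R\ge1$, and take $\eta=1/\sqrt R$ in Lemma 4.

**Step 1: Signaling.** Epoch $n=1,2,\dots$ consists of $2R$ rounds. Each round consists of $2m$ blocks of $2^n$ instants. The epoch thus has length $L_n=4Rm2^n$.

During epoch $n$, agent $k$ holds a fixed base vector $\mathbf b_k^n$. In each round it sends a message $\mathbf c\in(\mathbb R^M)^N$, with one component for each possible target agent. For $l=1,\dots,m$, it broadcasts $\mathbf b_k^n+[\mathrm{Enc}(\mathbf c)]_l\mathbf e_1$ in block $l$, and $\mathbf b_k^n-[\mathrm{Enc}(\mathbf c)]_l\mathbf e_1$ in block $m+l$.

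A neighbor applies Lemma 3 to each entry in each block. It obtains the broadcast value plus a *block error*, which depends only on the noise in that block. It uses these estimates in two ways:

- Half-differences of the first entries of paired blocks give $\mathrm{Enc}(\mathbf c)$ plus an error. Denote the root mean square of this error by $\omega$. The neighbor applies $\mathrm{Dec}$.
- The average over the whole epoch gives $\mathbf b_k^n$ plus an error $\bar{\mathbf w}^n$.

Let $\bar z_k^n$ be agent $k$'s mean observation in epoch $n$, and put $\bar n_k^n=\bar z_k^n-\mathbf h_k^\top\boldsymbol\theta$. Define
$$Y_n=\sum_k(\bar n_k^n)^2+J\sum_{\text{arcs}}\big(\text{mean squared norm of the block errors in epoch }n\big),$$
and $Z_n=\sqrt{V_0(Y_{n-1}+Y_n)}$. Convexity and $R\le JV_0$ give
$$V_0\sum_k(\bar n_k^{n-1})^2\le Z_n^2,\qquad R\sum_{\text{arcs}}\|\bar{\mathbf w}^{n-1}\|^2\le Z_n^2,\qquad\sum_{\text{arcs}}\ \sum_{\text{rounds of epoch }n}\omega^2\le2Z_n^2. \tag{15}$$

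**Step 2: Aggregation.** Set $\mathbf b_k^1=\mathbf b_k^2=\mathbf 0$. All message components not specified below are zero. Fix an epoch $n\ge2$ and a target $i$, which we suppress in the notation.

Take a shortest-path tree, rooted at $i$, of the ball of radius $R$ about $i$. Let $\mathcal S_k$ be the subtree rooted at $k$. With $\mathbf F=\mathbf F_i(R)$, put
$$\mathbf G_k=\sum_{l\in\mathcal S_k}\mathbf F^{-1}\mathbf h_l\mathbf h_l^\top,\qquad\gamma_k=\sum_{l\in\mathcal S_k}\|\mathbf F^{-1}\mathbf h_l\mathbf h_l^\top\|>0.$$
Then $\mathbf G_i=\mathbf I$ and $\|\mathbf G_k\|\le\gamma_k\le\kappa$. Since the tree has depth at most $R$,
$$\sum_{j\in\mathcal S_k\setminus\{k\}}\gamma_j\le R\gamma_k. \tag{16}$$

The epoch contains $R$ pipelined passes towards the root. In pass $s=1,\dots,R$, an agent $k$ at depth $d\ge1$ transmits in round $s+R-d$, one round after its children. It computes
$$\mathbf p_k=\mathbf F^{-1}\mathbf h_k\bar z_k^{n-1}+\sum_{j\text{ child of }k}\widetilde{\mathbf p}_j,\qquad\mathbf c_k=\gamma_k^{-1/2}(\mathbf p_k-\mathbf G_k\mathbf b_k^{n-1}),$$
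and sends $\mathbf c_k$ as component $i$ of its message. Its parent decodes this component as $\widehat{\mathbf c}_k$ and forms
$$\widetilde{\mathbf p}_k=\sqrt{\gamma_k}\,\widehat{\mathbf c}_k+\mathbf G_k(\mathbf b_k^{n-1}+\bar{\mathbf w}_k).$$
Here $\mathbf b_k^{n-1}+\bar{\mathbf w}_k$ is the parent's measurement from the previous epoch. The root computes $\mathbf p_i$ by the same formula. It takes $\mathbf b_i^{n+1}$ to be the average of $\mathbf p_i$ over the $R$ passes. All targets are served simultaneously.

**Step 3: The bases are accurate.** Put $\boldsymbol\delta_k=\mathbf p_k-\mathbf G_k\boldsymbol\theta$ and $\widetilde{\boldsymbol\delta}_k=\widetilde{\mathbf p}_k-\mathbf G_k\boldsymbol\theta$. Then
$$\boldsymbol\delta_k=\mathbf F^{-1}\mathbf h_k\bar n_k^{n-1}+\sum_{j\text{ child of }k}\widetilde{\boldsymbol\delta}_j.$$
There are two expressions for $\widetilde{\boldsymbol\delta}_j$:
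$$\widetilde{\boldsymbol\delta}_j=\boldsymbol\delta_j+\sqrt{\gamma_j}(\widehat{\mathbf c}_j-\mathbf c_j)+\mathbf G_j\bar{\mathbf w}_j, \tag{17}$$
$$\widetilde{\boldsymbol\delta}_j=\sqrt{\gamma_j}\,\widehat{\mathbf c}_j+\mathbf G_j(\mathbf b_j^{n-1}-\boldsymbol\theta)+\mathbf G_j\bar{\mathbf w}_j. \tag{18}$$

For $U\subset\mathcal S_k$ we have $\|\sum_{l\in U}\mathbf F^{-1}\mathbf h_l\mathbf h_l^\top\mathbf F^{-1}\|\le\gamma_kV_0$. The Cauchy–Schwarz inequality, (15) and (16) therefore give
$$\Big\|\sum_{l\in U}\mathbf F^{-1}\mathbf h_l\bar n_l^{n-1}\Big\|\le\sqrt{\gamma_k}Z_n,\qquad\sum_{j\in\mathcal S_k\setminus\{k\}}\gamma_j\|\bar{\mathbf w}_j\|\le\gamma_kZ_n. \tag{19}$$

Expand $\boldsymbol\delta_i$ by (17) through the whole tree and average over the passes. Let $\omega_{j,s}$ be the value of $\omega$ on the arc from $j$ to its parent in pass $s$. Different passes use different rounds of that arc. By Lemma 4(2), the decoding errors contribute at most
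$$\frac{13}R\sum_{s=1}^R\sum_{j\ne i}\sqrt{\gamma_j}\,\omega_{j,s}\le\frac{13}R\sqrt{R^2\kappa}\,\sqrt2Z_n.$$
Together with (19), this gives
$$\|\mathbf b_i^{n+1}-\boldsymbol\theta\|\le21\kappa Z_n\qquad\text{for all }i\text{ and }n\ge2. \tag{20}$$
This bound does not involve earlier bases, so old outliers are forgotten completely.

**Step 4: Every message is small.** Let $n\ge4$ and $Z=\max\{Z_{n-2},Z_{n-1},Z_n\}$. Fix a target, a pass and an agent $k$. Call a transmission *clean* if the first alternative in Lemma 4(3) holds.

Expand $\boldsymbol\delta_k$ down the tree. Use (17) at clean transmissions, and stop with (18) at the first transmission on each branch that is not clean. The terms are bounded as follows:

- The observation errors and the terms $\mathbf G_j\bar{\mathbf w}_j$ contribute at most $(\sqrt{\gamma_k}+\gamma_k)Z$, by (19).
- The clean decoding errors contribute at most $\eta\sqrt{R\gamma_k}\sqrt2Z=\sqrt{2\gamma_k}\,Z$, by (15) and (16).
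- The stopping vertices $j$ have disjoint subtrees, so their $\gamma_j$ sum to at most $\gamma_k$. By Lemma 4(3) and (15), their terms $\sqrt{\gamma_j}\,\widehat{\mathbf c}_j$ contribute at most $13\sqrt{2\gamma_k}\,Z$.
- The base errors of the stopping vertices contribute at most $21\kappa\gamma_kZ$, by (20).

Hence $\|\boldsymbol\delta_k\|\le43\kappa^{3/2}\sqrt{\gamma_k}\,Z$, and
$$\|\mathbf c_k\|\le\gamma_k^{-1/2}\|\boldsymbol\delta_k\|+\sqrt{\gamma_k}\,\|\mathbf b_k^{n-1}-\boldsymbol\theta\|\le64\kappa^{3/2}Z.$$
This holds for every component of every message in the epoch. By Lemma 4(1) and (20), at every time $t$ of epoch $n$,
$$\|\mathbf x_k^t-\boldsymbol\theta\|\le150\,\kappa^{3/2}Z. \tag{21}$$

**Step 5: The tail bound.** Since $t<2L_n=16L_{n-3}$,
$$tZ^2\le16V_0W,\qquad W=\sum_{n'=n-3}^nL_{n'}Y_{n'}.$$
The variable $W$ is a sum of a fixed number $Q$ of independent terms. Each is either a squared standard normal variable or $J2^{n'}$ times a squared entry of a block error.

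By Lemma 3, there is $c_1>0$ such that each term $X$ satisfies $\mathbb P(X>y)\le6e^{-y/32}$ for $0\le y\le c_1t$. For such $y$, integration gives $\mathbb E\,e^{\min\{X,y\}/64}\le7$. If $W>y$, the truncated terms sum to at least $y$. Thus $\mathbb P(W>y)\le7^Qe^{-y/64}$.

Take $y=t\varepsilon^2/(16\cdot150^2\kappa^3V_0)$, which is at most $c_1t$ for small $\varepsilon$, and apply (21). Enlarging $K_0$ covers the first three epochs. □

**Remark 1.** Both constructions use knowledge of $G$, $\mathbf H$ and $f$. They are meant to establish which exponents are attainable. The code length $m$ and the prefactor $K_0$ grow rapidly with $MN$, and we make no claim about mean square error constants or short horizons.

## 4 Analytical examples

Examples 1 and 2 interpret Theorem 1. Examples 3 and 4 compare the limits with recursion (3).

**Example 1: Effective resistance.** Let $M=1$. Give every edge the conductance $2J$, and join each agent $k$ to ground by the conductance $h_k^2$. Then $\Sigma^\star_{ii}$ is the effective resistance between $i$ and ground:
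$$1/\Sigma_{ii}^\star=\min_{\mathbf u:\,u_i=1}\Big\{\sum_kh_k^2u_k^2+2J\,\mathbf u^\top\mathbf L\mathbf u\Big\}.$$
The constant vector is not a minimizer. So no consistent estimator attains the centralized effective variance $1/\sum_kh_k^2$ at any agent. The indicator of $i$ gives $\widehat v_i\ge1/(h_i^2+2d_iJ)$, however large the network is.

**Example 2: Large errors.** For density (5), the inequality $1+|w+a|\le(1+|w|)(1+|a|)$ gives $D(a)\le\beta\log(1+|a|)$. By Theorem 1(a), every consistent estimator satisfies, for every unit vector $\mathbf g$,
$$\widehat{\mathcal E}_i(\boldsymbol\theta,\varepsilon)\le\tfrac12\varepsilon^2(\mathbf h_i^\top\mathbf g)^2+2\beta Md_i\log(1+\varepsilon).$$
For $M=1$, cooperation adds at most a logarithmic term to the exponent of an isolated agent. For $M\ge2$, taking $\mathbf g\perp\mathbf h_i$ shows that the whole exponent is at most logarithmic in $\varepsilon$. The restriction $\varepsilon\le\varepsilon_0$ in Theorem 2(c) therefore cannot be dropped.

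**Example 3: A bounded nonlinearity can give exponent zero.** Consider (3) with $M\ge2$, density (5), a deterministic initial state and $0<c=\sup\Psi<\infty$. Take a unit vector $\mathbf g\perp\mathbf h_i$, and put $c'=cbd_i\|\mathbf g\|_1$. Step $s$ changes $\mathbf g^\top\mathbf x_i^s$ by at most $c'/s$.

Require all observation noises up to time $t^{3/4}$ to lie in $[-1,1]$. The states up to that time are then bounded by $t^{c''}$ for some constant $c''>0$, whatever the link noise. Over the same period, require every noise entry on the arcs into $i$ to exceed $3t^{c''}$ in magnitude, with the sign of the corresponding entry of $\mathbf g$ when that entry is nonzero. These requirements have probability $\exp(-O(t^{3/4}\log t))$.

For large $t$, they make $\mathbf g^\top\mathbf x_i^s$ increase by at least $c'/(2s)$ at each step $s\le t^{3/4}$. Hence $\mathbf g^\top\mathbf x_i^t\ge(\frac38-\frac14)c'\log t-O(1)$. So $\mathcal E_i(\boldsymbol\theta,\varepsilon)=0$ for every $\varepsilon$, whereas Theorem 2(c) gives positive exponents in the same setting.

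**Example 4: Tori.** Let $M=1$, $h_k=h$ and $\nu=J/h^2\ge2$. Let $G$ be a torus of fixed dimension $q$ and side greater than $\nu$. Its degree is $d=2q$. Denote its Laplacian eigenvalues by $\lambda_1,\dots,\lambda_N$. An estimate with variance $v$ is *worth* $1/(h^2v)$ sensors.

Balls have size of order $r^q$ up to the side length, and the doubling condition holds. Theorem 2 gives $h^2V^\star=\Theta(\nu^{-q/(q+1)})$. For read-outs, Corollary 1 gives the standard lattice sum $h^2\Sigma_{ii}^\star=N^{-1}\sum_m(1+2\nu\lambda_m)^{-1}$.

Now let $f$ and $\Psi$ also satisfy the assumptions of [13]. Put $\sigma_\Psi^2=\int\Psi^2f$ and $\varphi'(0)=-\int\Psi f'$. Set $A=ah^2$ and $B=b\varphi'(0)$. The asymptotic normality theorem of [13] requires $A>1/2$, and gives each agent of (3) the asymptotic variance
$$\sigma^2=\frac1N\sum_m\frac{a^2h^2+b^2d\sigma_\Psi^2}{2A-1+2B\lambda_m}.$$
By the Cauchy–Schwarz inequality, $\varphi'(0)^2\le J\sigma_\Psi^2$. Jensen's inequality then gives
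$$h^2\sigma^2\ge\frac1N\sum_m\frac{A^2+dB^2/\nu}{2A+2B\lambda_m}\ge\frac{A^2+dB^2/\nu}{2(A+Bd)}\ge\frac1{4\sqrt{1+d\nu}}.$$

On a ring, the eigenvalues with $B\lambda_m\le A$ form a fraction at least of order $\min\{1,\sqrt{A/B}\}$. Since $A^2+B^2/\nu\ge A^{3/2}B^{1/2}\nu^{-1/4}$, the lower bound improves to order $\nu^{-1/4}$. The resulting numbers of sensors are as follows.

| Dimension | Recursion (3), any $a,b,\Psi$ | Optimal states | Optimal read-outs |
|---|---|---|---|
| $q=1$ | $O(\nu^{1/4})$ | $\Theta(\nu^{1/2})$ | $\Theta(\nu^{1/2})$ |
| $q=2$ | $O(\nu^{1/2})$ | $\Theta(\nu^{2/3})$ | $\Theta(\nu/\log\nu)$ |
| $q\ge3$ | $O(\nu^{1/2})$ | $\Theta(\nu^{q/(q+1)})$ | $\Theta(\nu)$ |

The column for (3) uses asymptotic variance, and the other two use effective variance. For Gaussian links and linear $\Psi$, the iterates of (3) are Gaussian and the two notions coincide. In that case (3) is polynomially suboptimal in every dimension.

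## 5 Conclusion

We studied distributed estimation by exchange of estimates, with Gaussian observations and regular, possibly heavy-tail, link noise. For consistent estimators with read-outs, the optimal rate function is exactly the energy (7). When the broadcast estimates must themselves be accurate, information has finite speed. For scalar parameters and bounded degrees, the optimal effective variance is then given by (10), up to constants under doubling and up to a logarithm in general. It remains open to determine the exact order without doubling, to find the right dependence on $\Delta$ and $\kappa$, and to attain these exponents with simple rules that use only local knowledge.

## References

[1] R. R. Bahadur, *On the asymptotic efficiency of tests and estimates*, Sankhyā, 22 (1960), pp. 229–252.

[2] D. Bajovic, *Inaccuracy rates for distributed inference over random networks with applications to social learning*, arXiv:2208.05236.

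[3] D. Bajovic, D. Jakovetic, S. Kar, and M. Vukovic, *Tackling heavy-tailed noise in distributed estimation: Asymptotic performance and tradeoffs*, in 32nd Telecommunications Forum (TELFOR), 2024; arXiv:2603.20728.

[4] D. Bajovic, J. M. F. Moura, J. Xavier, and B. Sinopoli, *Distributed inference over directed networks: Performance limits and optimal design*, arXiv:1504.07526.

[5] P. Barooah and J. P. Hespanha, *Estimation from relative measurements: Electrical analogy and large graphs*, IEEE Transactions on Signal Processing, 56 (2008).

[6] F. Brandl, *The social learning barrier*, arXiv:2504.12136.

[7] Y. Chen, S. Kar, and J. M. F. Moura, *Resilient distributed estimation through adversary detection*, arXiv:1701.00878.

[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[9] M. J. Fischer, N. A. Lynch, and M. Merritt, *Easy impossibility proofs for distributed consensus problems*, Distributed Computing, 1 (1986), pp. 26–39.

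[10] W. Hoeffding, *Asymptotically optimal tests for multinomial distributions*, Annals of Mathematical Statistics, 36 (1965).

[11] W. Huang, P. Strack, and O. Tamuz, *Learning in repeated interactions on networks*, Econometrica, 92 (2024).

[12] D. Jakovetic, J. M. F. Moura, and J. Xavier, *Distributed detection over noisy networks: Large deviations analysis*, IEEE Transactions on Signal Processing, 60 (2012), pp. 4306–4320.

[13] D. Jakovetic, M. Vukovic, D. Bajovic, A. K. Sahu, and S. Kar, *Distributed recursive estimation under heavy-tail communication noise*, SIAM Journal on Control and Optimization, 61 (2023), pp. 1582–1609.

[14] S. Kar and J. M. F. Moura, *Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs*, arXiv:1011.1677.

[15] S. Kar, J. M. F. Moura, and K. Ramanan, *Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication*, IEEE Transactions on Information Theory, 58 (2012), pp. 3575–3605.

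[16] A. J. Kramer, *Improving communication reliability by use of an intermittent feedback channel*, IEEE Transactions on Information Theory, 15 (1969).

[17] Z. Li, M. Sun, X. Yu, M. Lei, and S. Cai, *Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR*, arXiv:2612.14530.

[18] Y. H. Ling and J. Scarlett, *Simple coding techniques for many-hop relaying*, arXiv:2112.07120.

[19] U. Mittal and N. Phamdo, *Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications*, IEEE Transactions on Information Theory, 48 (2002).

[20] S. Rajagopalan and L. Schulman, *A coding theorem for distributed computation*, in Proceedings of the 26th ACM Symposium on Theory of Computing, 1994.

[21] W. S. Rossi, P. Frasca, and F. Fagnani, *Distributed estimation from relative and absolute measurements*, IEEE Transactions on Automatic Control, 62 (2017), pp. 6385–6391.

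[22] M. Vukovic, D. Jakovetic, D. Bajovic, and S. Kar, *Nonlinear consensus+innovations under correlated heavy-tailed noises: Mean square convergence rate and asymptotics*, SIAM Journal on Control and Optimization, 62 (2024), pp. 376–399.

## Supplementary material

### A. Proof of Lemma 3

We use the classical one-step correction of the median. Approximate $-f'/(Jf)$ in $L^2(f)$ by smooth functions of compact support. Integration by parts and a rescaling give such a function $\psi$ with $\mathbb E\psi'(\xi)=1$ and $\operatorname{Var}\psi(\xi)\le2/J$.

Let $\mu$ be the sample median of $y_1,\dots,y_\ell$ minus the median of $f$. Define
$$\mathsf m_\ell(\mathbf y)=\mu+\frac1\ell\sum_s\psi(y_s-\mu)-\mathbb E\psi(\xi).$$
This map commutes with shifts. At $y_s=\xi_s$, Taylor's formula gives
$$|\mathsf m_\ell|\le|A|+|\mu B|+\tfrac12\|\psi''\|_\infty\mu^2,$$
where $A=\ell^{-1}\sum_s\psi(\xi_s)-\mathbb E\psi(\xi)$ and $B=1-\ell^{-1}\sum_s\psi'(\xi_s)$.

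For a small enough $c>0$, the last two terms sum to at most $\varepsilon/2$ whenever $|\mu|\le c\sqrt\varepsilon$ and $|B|\le c\sqrt\varepsilon$. The density $f$ is positive and continuous at its median, and $\psi'$ is bounded. By Hoeffding's inequality, there is therefore $c'>0$ such that, for small $\varepsilon$, each of these two conditions fails with probability at most $2e^{-c'\ell\varepsilon}$.

Bernstein's inequality gives $\mathbb P(|A|>\varepsilon/2)\le2e^{-\ell J\varepsilon^2/32}$ for small $\varepsilon$. Finally, $c'\varepsilon\ge J\varepsilon^2/32$ for small $\varepsilon$. None of these smallness conditions depends on $\ell$. Adding the three probabilities proves the lemma. □

### B. Proof of Lemma 4

Put $n=MN$ and $\delta=\eta/\sqrt{2n}$. Let $\mathcal P$ be a finite $\delta$-net of the unit ball of $|\cdot|$, contained in that ball. Choose mutually orthogonal vectors $\mathbf s_{\mathbf p}\in\{\pm1\}^{m/2}$, $\mathbf p\in\mathcal P$, with $m/2$ a multiple of $n$. Rows of a large Hadamard matrix, with each entry repeated $n$ times, will do.

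*Encoding.* For $\mathbf c\ne\mathbf 0$, let $a$ be the integer power of two with $|\mathbf c|\le a<2|\mathbf c|$. Choose $\mathbf p\in\mathcal P$ with $|\mathbf c-a\mathbf p|\le\delta a$. For $\mathbf c=\mathbf 0$, take $a=0$. The first half of $\mathrm{Enc}(\mathbf c)$ is $a\mathbf s_{\mathbf p}$. The second half lists the $n$ entries of $(\mathbf c-a\mathbf p)/\delta$, each repeated $m/(2n)$ times. Every entry has magnitude at most $a$, which proves property 1.

*Decoding.* Find a point $\widehat a\,\mathbf s_{\widehat{\mathbf p}}$ nearest to the received first half in the closed set
$$\{\mathbf 0\}\cup\{2^j\mathbf s_{\mathbf p}:j\in\mathbb Z,\ \mathbf p\in\mathcal P\},$$
breaking ties in a fixed order. Average the repetitions in the second half, multiply by $\delta$, and add $\widehat a\widehat{\mathbf p}$. The averaged noise has Euclidean norm at most $\sqrt{2n}\,\omega$. Thus
$$\widehat{\mathbf c}=\widehat a\widehat{\mathbf p}+(\mathbf c-a\mathbf p)+\mathbf r,\qquad|\mathbf r|\le\eta\omega. \tag{22}$$

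If the first half is decoded correctly, then $|\widehat{\mathbf c}-\mathbf c|\le\eta\omega$.

Otherwise, the sent and decoded points are distinct, so their root mean square distance is at least $\max\{a,\widehat a\}/2$. The noise on the first half has root mean square at most $\sqrt2\omega$. By the nearest-point rule, the same distance is at most $2\sqrt2\omega$. Hence $\max\{a,\widehat a\}\le6\omega$. Now (22) gives both $|\widehat{\mathbf c}|\le13\omega$ and $|\widehat{\mathbf c}-\mathbf c|\le13\omega$. This proves properties 2 and 3. □
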